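# SIZE BOUNDS FOR RANDOM REGRESSION GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caponnetto and Smale proved that, under a weak learning hypothesis, $T$ merges and random splits bring the squared error down to $O(T^{-1/2})$, whatever the dimension. Their graphs use each drawn cut at one node at most. We construct a function satisfying their hypothesis on which, up to logarithms, no graph with this property does better, however it is built from polynomially many random cuts. The example is infinite-dimensional, or has dimension growing with $T$. We also find the best dimension-free exponent in three neighbouring cases. It is $2/3$ if cuts may be reused. For the unit ball of the associated RKHS it is $2/3$ without reuse and $1$ with reuse.

*Key words and phrases.* Regression graph, Lower bound, Weak learning hypothesis, Branching program.

## 1. Introduction

A regression graph is a regression tree in which cells may be merged as well as split. Merges were introduced in boosting by Mansour and McAllester [11], to avoid the exponential growth of the trees of [8], and were carried over to regression by Kalai [7]. A related boosting procedure, which works on the level sets of the current estimator, was later studied in [6].

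Caponnetto and Smale [4] let the cuts be drawn at random from an arbitrary family. Under their weak learning hypothesis, the error of their Algorithm is of order $T^{-1/2}$ after $T$ splits. With $m$ samples they stop at $T\approx m^{1/3}$, and obtain a risk of order $m^{-1/6}$ up to logarithms. They also show that the hypothesis holds in a reproducing kernel Hilbert space (RKHS) attached to the cuts.

The rate $T^{-1/2}$ is slow, since a linear combination of $T$ random cuts approximates a function of that RKHS with squared error $O(1/T)$. One may suspect the analysis, the greedy choice of the splits, or the rule for merging. Our main result is that, under the weak learning hypothesis, no change to any of these can improve the exponent.

Call a graph *single-use* if no drawn cut appears at two nodes. The graphs of [4] are of this kind. Suppose that the number of drawn cuts lies between $T^{3/2}$ and a fixed power of $T$. Theorems 1 and 3 determine, up to logarithms, the least squared error of a graph with $T$ splits, in the worst case over input spaces, cuts and distributions:

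| | single-use graphs | arbitrary graphs |
|---|---|---|
| weak learning hypothesis | $T^{-1/2}$ | $T^{-2/3}$ |
| unit ball of the RKHS | $T^{-2/3}$ | $T^{-1}$ |

The lower bounds hold even if the graph is chosen with full knowledge of the distribution and of all the draws. For the first entry, one example serves for all $T$ (Theorem 2). This has the following consequence.

**Corollary 1.** *There are a countable subset $X$ of the unit sphere of $\ell^2$, cut by Gaussian random hemispheres, and a distribution $\rho$ satisfying the hypotheses of [4, Theorem 1] with $M=V=1$, for which the following holds. For fixed $\delta$, with probability tending to one as $m\to\infty$, the estimator $\hat f$ of [4], with the stopping time prescribed there, satisfies*
$$\|\hat f-f_\rho\|_\rho^2\ \ge\ C^{-1}m^{-1/6}(\log m)^{-6}.$$
*This remains true for any other choice of the merges and splits that leaves the graph single-use.*

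On the RKHS better single-use graphs exist, but the Algorithm need not find them. Theorem 4 shows that its error can be of order $T^{-1/2}$, up to logarithms, for a linear function on a sphere whose dimension grows with $T$.

The main proof has two steps. First, the acceptance probability of a single-use graph is Lipschitz, for the $\ell^3$ norm, in the biases of its cuts. Resolving a gap $\gamma$ at one level of the function therefore takes about $\gamma^{-3}$ nodes. Second, the weak learning hypothesis allows $1/\gamma$ levels with unrelated gaps, and we show that their costs add up to $\gamma^{-4}$. This second step is not automatic: in the RKHS, $\gamma^{-3}$ nodes serve all the levels at once.

The closest lower bounds that we know concern a single coin. The width of the branching programs that detect a small bias was studied by Brody and Verbin [3]. Braverman, Garg and Zamir [2] found a transition at bias $n^{-1/3}$ for $n$ tosses, so a cubic exponent is already present in their work. For estimating a bias with $T$ states and cycles allowed, the optimal squared error is of order $1/T$ [10], [1]. These results do not give a bound that adds over levels.

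We borrow several ideas. The $\ell^3$ estimate adapts the comparison of variance and spread by which Paterson, Peres, Thorup, Winkler and Zwick [13] solved the overhang problem. Proposition 1 is a regression form of the minimax relation between weak learning and margins [5]. The upper bounds use the digit-by-digit scheme of phase estimation [9], and Chinese remaindering as in Sinha and Thathachar [14].

Our lower bounds concern dimension-free estimates, and do not give the rate in a fixed dimension. In the first row of the table, the input space is a subset of the sphere. We do not settle that row for graphs that may repeat a cut, but never along one path. The upper bounds are approximation results, in which the graph is built from the function and not from samples.

Section 2 describes the setting and the examples, and proves the lower bounds. Section 3 gives the matching upper bounds, and Section 4 treats the Algorithm on linear functions. The propositions used in these three sections are proved in Appendices A, B and C respectively.

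## 2. The approximation problem

We normalize the constants of [4] to $M=V=1$. We write $f=f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the norm of $L^2(X,\rho_X)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

### 2.1. Cuts and graphs

Let $(\mathcal C,\pi)$ be a probability space of subsets of $X$, as in [4, Subsection 2.1]. Put $\phi_x(c)=2\chi_c(x)-1$, which we assume jointly measurable in $x$ and $c$. The scalar product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$.

**Hypothesis W** ([4, Hypothesis 3]). We have $|f|\le1$ and, for every probability measure $\nu$ on $X$,
$$\operatorname{var}_\nu^2(f)\le4\int_{\mathcal C}\operatorname{cov}_\nu^2(f,\chi_c)\,d\pi(c).$$

**Hypothesis H.** We have $f(x)=\langle a,\phi_x\rangle$ for some $a$ with $\|a\|_\pi\le1$.

The kernel of [4] is $\langle\phi_x,\phi_y\rangle$, so Hypothesis H describes the unit ball of its RKHS. It implies Hypothesis W by [4, Theorem 2]. The difference is that Hypothesis W allows a separate element of the RKHS for each level.

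**Proposition 1.** *A measurable $f:X\to[-1,1]$ satisfies Hypothesis W if and only if, for each real $t$, there is a function $g_t(x)=b_t+\langle a_t,\phi_x\rangle$, with $b_t\in\mathbb R$ and $\|a_t\|_\pi\le1$, such that*
$$(f-t)\,g_t\ge(f-t)^2\quad\text{on }X.\tag{1}$$

The lower bounds use the *hemisphere cuts* of [4, Example 2]. Here $X$ consists of unit vectors and $c(\omega)=\{x\in X:\omega\cdot x>0\}$, where $\omega$ has independent standard Gaussian coordinates. This also makes sense for a countable set of finitely supported unit vectors in $\ell^2$. The measurability and separability assumptions of [4] hold in these cases. By rotation invariance,
$$\mathbb E[(\omega\cdot w)\operatorname{sign}(\omega\cdot x)]=(x\cdot w)\,\mathbb E|\omega_1|,\qquad \mathbb E|\omega_1|>3/4.$$
Hence *a linear function $x\cdot w$ with $\|w\|\le3/4$ satisfies Hypothesis H.*

**Definition 1.** A *pool* is a sequence $c_1,\dots,c_S$ of independent draws from $\pi$. A *graph* $G$ over the pool is a finite rooted directed acyclic graph whose leaves carry real values. Every other vertex, called a *node*, carries an index $i\le S$ and has two outgoing edges, followed when $x\in c_i$ and when $x\notin c_i$. The value of the leaf reached by $x$ is $f_G(x)$. The *size* of $G$ is its number of nodes. The graph is *single-use* if its nodes carry distinct indices. It is a *test* if its values are $0$ (reject) and $1$ (accept).

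We recall the Algorithm of [4], which starts from the partition $\{X\}$. At iteration $t$, the range $[-1,1]$ is divided into intervals of length $1/B_t$, where $B_t=\lceil\sqrt{2t+5}\rceil$. A *bin* is the union of the cells whose empirical means lie in one interval. The Algorithm draws $O(\sqrt t\log(2t/\delta))$ new cuts. It merges one bin and splits it by one new cut, choosing the pair that minimizes the empirical error.

Each merged bin becomes a node, which is visited exactly by the points of that bin. So for fixed $\delta$ and large $T$, the result of $T$ iterations is a single-use graph of size at most $T$, over a pool of at most $T^2$ cuts. The stopping time of [4] satisfies $T(m)\le m^{1/3}$.

### 2.2. Description of the examples

Let $T$ be large, $T\le S\le e^T$ and $1\le K\le T$. Put
$$L=\lceil T^2\log S\rceil,\qquad\Lambda=4\sqrt{\log S}.$$
Choose $R\ge1$, $0<\gamma\le1/8$ and $0\le\alpha_1<\dots<\alpha_K\le1/2$, such that the intervals $I_j=[\alpha_j-\gamma,\alpha_j+\gamma]$ are disjoint.

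Let $e_0,\dots,e_K,z_1,\dots,z_L$ be orthonormal, and let $w_1,\dots,w_K$ be unit vectors orthogonal to all of them. Set
$$u_j=R(\alpha_je_0+\beta_je_j),\qquad\beta_j=(1-\alpha_j^2-\gamma^2/R^2)^{1/2}\ge\tfrac45,\qquad Z=\sqrt{R^2+1}.$$
For $j\le K$, $\sigma=\pm1$ and $l\le L$, define a unit vector and the value of $f$ there by
$$x(j,\sigma,l)=\frac{u_j+\sigma\gamma w_j+z_l}{Z},\qquad f(x(j,\sigma,l))=y_j+\frac{\sigma\gamma}{4Z},\qquad y_j=\frac{R\alpha_j}{4Z}.\tag{2}$$
The measure $\rho_X$ is uniform on these $2KL$ points, and the labels are $y=f(x)$. The points with a given $j$ form the *level* $X_j$.

**Example I.** Take $R=1$, take $w_1,\dots,w_K$ orthonormal, and let $X=\bigcup_jX_j$.

Then $f$ satisfies Hypothesis W. Indeed, given $t$, put $\tau=4Zt$ and
$$g_t(x)=\begin{cases}\tfrac12\,x\cdot(e_0+w_j)-2t&\text{if }\tau\in I_j,\\ \tfrac12\,x\cdot e_0-2t&\text{if $\tau$ lies in no }I_j.\end{cases}$$
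The linear part has norm less than $3/4$, so $g_t$ has the form required in Proposition 1. Consider a point of $X_i$. If $\tau\in I_i$, then $g_t=2(f-t)$. Otherwise $|\alpha_i-\tau|>\gamma$, and
$$4Zg_t=2(\alpha_i-\tau),\qquad4Z(f-t)=\alpha_i-\tau\pm\gamma.$$
In both cases (1) holds.

**Example II.** Take $w_1=\dots=w_K=w$, and let $X$ be the whole unit sphere. The values (2) are those of the linear function $f(x)=x\cdot(e_0+w)/4$, which satisfies Hypothesis H.

### 2.3. Error analysis

**Theorem 1.** *Let $T$ be large and $T\le S\le e^T$. Consider either single-use graphs, and put $r=3$, or arbitrary graphs, and put $r=2$. Let $N=T(\log S)^{r/2}$. Each of the following holds for hemisphere cuts in some dimension $d\le2T^2\log S$.*

*(a) There are a finite set $X\subset\mathbb S^{d-1}$, a measure $\rho_X$, and a function $f$ satisfying Hypothesis W on $X$, with this property. With probability at least $1-1/S$ over a pool of $S$ cuts, every graph $G$ of the kind considered and of size at most $T$ satisfies*
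$$\|f_G-f\|_\rho^2\ge C^{-1}N^{-2/(r+1)}.$$

*(b) The same is true with $X=\mathbb S^{d-1}$, a linear $f$ satisfying Hypothesis H, and the lower bound $C^{-1}N^{-2/r}$.*

For single-use graphs, the bound in (a) is $C^{-1}T^{-1/2}(\log S)^{-3/4}$. The proof relies on Propositions 2, 3 and 4, which are stated along the way.

*Proof.* We first study tests on an idealized input. For $\xi\in\mathbb R^S$, replace the question "$x\in c_i$?" by "$\xi_i+\zeta_i>0$?", where $\zeta$ is a standard Gaussian vector. Let $F_G(\xi)$ be the probability that the test $G$ accepts, and $\mu_v(\xi)$ the probability that the path visits the node $v$. In a single-use graph we identify each node with its index.

**Proposition 2.** *Every test satisfies $|F_G(\xi)-F_G(\xi')|\le\|\xi-\xi'\|_2$. Every single-use test, of any size, also satisfies*
$$|F_G(\xi)-F_G(\xi')|\le\|\xi-\xi'\|_3,\tag{3}$$
$$|F_G(\xi)-F_G(\xi')|^2\le\sum_v\mu_v(\xi)(\xi_v-\xi'_v)^2.\tag{4}$$

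Let $\omega_1,\dots,\omega_S$ be the Gaussian vectors that define the pool, and put
$$\xi^{j,\sigma}=\big(\omega_i\cdot(u_j+\sigma\gamma w_j)\big)_{i\le S}.$$
Let $\bar F_G^{j,\sigma}$ be the fraction of the $L$ points $x(j,\sigma,l)$ that $G$ accepts. The vectors $z_l$ imitate the noise $\zeta$ for all small tests simultaneously.

**Proposition 3.** *In both examples, the following holds with probability at least $1-1/(2S)$. All the numbers $|\omega_i\cdot w_j|$ are at most $\Lambda$, and for every test $G$ of size at most $T$ and all $j,\sigma$,*
$$|\bar F_G^{j,\sigma}-F_G(\xi^{j,\sigma})|\le\tfrac1{20}F_G(\xi^{j,\sigma})+C/T.\tag{5}$$

Now let $G$ be a graph of size at most $T$. Let $G_j$ be the test that accepts when $f_G>y_j$, and define its *advantage*
$$D_j=F_{G_j}(\xi^{j,+})-F_{G_j}(\xi^{j,-}).$$
The error $|f_G-f|$ is at least $\gamma/(4Z)$ at each point $x(j,+,l)$ that $G_j$ rejects, and at each point $x(j,-,l)$ that it accepts. These points have total mass
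$$\frac1{2K}\sum_j\big(1-\bar F_{G_j}^{j,+}+\bar F_{G_j}^{j,-}\big).$$
By (5), $\bar F_{G_j}^{j,+}-\bar F_{G_j}^{j,-}\le D_j+1/4$ for large $T$. So in both examples, on the event of Proposition 3,
$$\frac1K\sum_jD_j\le\frac12\quad\Longrightarrow\quad\|f_G-f\|_\rho^2\ge\frac{\gamma^2}{128Z^2}.\tag{6}$$

The main step bounds the advantages at all the levels together, by a quantity that does not depend on $K$.

**Proposition 4.** *In Example I, the following holds with probability at least $1-S^{-T}$. If all the $|\omega_i\cdot w_j|$ are at most $\Lambda$, then every graph of the kind considered and of size at most $T$ satisfies*
$$\sum_{j=1}^K\max(D_j,0)^r\le C\gamma^rN.$$

Combine Propositions 3 and 4 with (6) and Jensen's inequality. We obtain an absolute constant $0<\varepsilon\le1/8$ such that, in Example I, with probability at least $1-1/S$,
$$\gamma^rN\le\varepsilon^rK\quad\Longrightarrow\quad\|f_G-f\|_\rho^2\ge\gamma^2/256\quad\text{for all such }G.\tag{7}$$

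For (a), take $K=\lceil N^{1/(r+1)}\rceil$, $\alpha_j=j/(2K)$ and $\gamma=\varepsilon/K$. The intervals $I_j$ are disjoint, and $K\le T$ because $\log S\le T$. The condition in (7) holds.

For (b), take $K=1$, $\alpha_1=0$ and $\gamma=\varepsilon N^{-1/r}$. When $K=R=1$ the two examples have the same distribution, so (7) applies to the linear function of Example II.

In both cases the dimension is $1+2K+L\le2T^2\log S$. □

The examples for different values of $T$ can be placed side by side.

**Theorem 2.** *There are a countable subset $X$ of the unit sphere of $\ell^2$, with hemisphere cuts, a measure $\rho_X$, and a function $f$ satisfying Hypothesis W, with this property. For almost every sequence of independent cuts, and all sufficiently large $T$, every single-use graph of size at most $T$ over the first $T^{10}$ cuts satisfies*
$$\|f_G-f\|_\rho^2\ge C^{-1}T^{-1/2}(\log T)^{-6}.$$

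*Proof.* Fix a large $n_0$. For each $n\ge n_0$, take a copy of Example I with $T_n=2^n$, $S_n=T_n^{10}$ and
$$K_n=\lceil T_n^{1/4}\rceil,\qquad\gamma_n=\frac{\varepsilon}{n^2K_n},\qquad\alpha_{n,j}=\frac1{n+1}+\frac{j-1/2}{n(n+1)K_n}.$$
The copies share $e_0$, and otherwise use distinct basis vectors of $\ell^2$. Let $X$ be their union, and give the $n$-th copy the mass $n_0/(n(n+1))$.

The intervals of the $n$-th copy are disjoint and lie in $(\frac1{n+1},\frac1n)$. Thus all the intervals are disjoint. Since $Z=\sqrt2$ in every copy, the verification of Hypothesis W in Example I applies to $X$ without change.

Each copy satisfies the condition in (7) with $r=3$. By the Borel–Cantelli lemma, almost surely the conclusion of (7) holds in all but finitely many copies. For large $n$ and $T_{n-1}<T\le T_n$, the $n$-th copy then contributes at least $C^{-1}\gamma_n^2/n^2$ to the error. This is the stated bound. □

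Corollary 1 follows by taking $T=\lceil m^{1/3}\rceil$ in Theorem 2.

## 3. Matching upper estimates

We now show that none of the four exponents in Theorem 1 can be improved. The space $X$ and the cuts are arbitrary in this section.

**Theorem 3.** *Let $T$ be large and $S\ge T^{3/2}$. Given $f$, there is a randomized construction of a graph $G$ of size at most $T$, over a pool of $S$ cuts, such that $\mathbb E(f_G(x)-f(x))^2\le C\,E(T)$ for every $x\in X$, where $E(T)$ is given by the table:*

| | single-use | arbitrary |
|---|---|---|
| Hypothesis W | $T^{-1/2}$ | $(T^{-1}\log^4T)^{2/3}$ |
| Hypothesis H | $T^{-2/3}$ | $T^{-1}\log^4T$ |

*The expectation is over the pool and the construction. The same bounds therefore hold for $\mathbb E\|f_G-f\|_\rho^2$, for every $\rho_X$.*

*Proof.* The building block is a graph that finds the binary digits of a function in the RKHS, starting from the least significant.

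**Proposition 5.** *Let $g$ satisfy Hypothesis H, and let $J\ge1$ be an integer. There is a random graph $G$ with*
$$\mathbb E|f_G(x)-g(x)|^4\le C\,16^{-J}\qquad\text{for every }x.$$
*It can be taken single-use of size at most $C8^J$, or arbitrary of size at most $CJ^44^J$. It needs at most $2^J$ draws per node.*

Put $h=2^{-J}$. Under Hypothesis H, Proposition 5 gives mean squared error at most $Ch^2$.

Under Hypothesis W, consider the grid $t=-1+h,-1+2h,\dots,1$. For each $t$, take $g_t$ from Proposition 1. Apply Proposition 5 to $g_t-b_t$, using new draws, and add $b_t$ to the leaves. Call the result $\hat g_t$.

Connect these graphs in increasing order of $t$. A leaf with $\hat g_t\le0$ outputs $t$, and any other leaf is replaced by the root of the next graph. The last graph always outputs $1$. The size is multiplied by $2^{J+1}$, and the single-use property is preserved.

Fix $x$. If $f_G<f-2h$, then $t=f_G$ satisfies $\hat g_t\le0$ and $g_t\ge f-t$. If $f_G>f+2h$, then the grid point $t=f_G-h$ satisfies $\hat g_t>0$ and $g_t\le f-t$. In both cases
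$$|f-t|\ge h,\qquad|f_G-f|\le2|f-t|,\qquad|\hat g_t-g_t|\ge|f-t|.$$
Summing over the grid, we get
$$\mathbb E(f_G-f)^2\le4h^2+4\sum_{|t-f|\ge h}\frac{\mathbb E|\hat g_t-g_t|^4}{(f-t)^2}\le Ch^2.$$

The four size bounds are thus $C16^J$ and $CJ^48^J$ under Hypothesis W, and $C8^J$ and $CJ^44^J$ under Hypothesis H. Take the largest $J$ for which the relevant bound is at most $T$. Then $h^2\le C\,E(T)$, and at most $2^JT\le T^{3/2}$ draws are needed. □

## 4. The Algorithm on linear functions

The graphs of Proposition 5 send points with very different values of $f$ through the same nodes. The Algorithm of [4] separates such points, and so has to pay for each level separately.

**Theorem 4.** *Fix $\delta$, and let $T$ be large in terms of $\delta$. On a sphere $\mathbb S^{d-1}$ with $d\le4T^2\log T$ and hemisphere cuts, there is a distribution with noiseless labels $y=f(x)$, where $f$ is linear and satisfies Hypothesis H, with this property. For every sample size $m\ge T^{5/2}$, with probability at least $9/10$, the estimator produced by $T$ iterations of the Algorithm satisfies*
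$$\|\hat f-f\|_\rho^2\ge C^{-1}T^{-1/2}(\log T)^{-3}.$$

*Proof.* Use Example II with
$$S=T^2,\quad K=\lceil T^{1/4}\rceil,\quad R=\Lambda,\quad\alpha_j=\frac j{2K},\quad\gamma=\frac{\varepsilon'}{K\log T},$$
where $\varepsilon'\le1/8$ is a small absolute constant. Complete the draws of the Algorithm to a pool of $S$ cuts.

Let $\hat\rho$ be the empirical measure. By Chernoff's bound, $\hat\rho\ge\rho_X/2$ except with probability $2KL\,e^{-m/(16KL)}$, which tends to zero.

For a set $b$ of positive empirical mass, let $j(b)$ be an index for which $y_j$ is nearest to the empirical mean of $f$ on $b$. For other sets choose $j(b)$ arbitrarily. Put $\eta(b)=\hat\rho(b\setminus X_{j(b)})$.

**Proposition 6.** *With these parameters, splitting a cell $b$ by an independent random cut lowers the empirical error by at least $\eta(b)/(CK^2)$ in expectation.*

Let $\eta_t^*$ be the largest value of $\eta$ among the bins available at iteration $t$. It is determined before the new cuts are drawn. One admissible move is to merge a bin attaining $\eta_t^*$, and split it by the first new cut. The merge raises the empirical error by at most $B_t^{-2}$, and the Algorithm does at least as well as this move. The total decrease of the empirical error is at most $1$. Hence
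$$\sum_{t\le T}\mathbb E\eta_t^*\le CK^2\Big(1+\sum_{t\le T}B_t^{-2}\Big)\le CK^2\log T.$$

Let $b_v$ be the bin that became the node $v$. By Markov's inequality, with probability at least $19/20$,
$$\sum_v\eta(b_v)\le CK^2\log T.\tag{8}$$
For large $T$, the bound (8), the inequality $\hat\rho\ge\rho_X/2$ and the event of Proposition 3 hold together with probability at least $9/10$. Assume that they do.

Let $T_j$ be the number of nodes with $j(b_v)=j$, and put
$$N_j=\sum_{v:\,j(b_v)\ne j}\mu_v(\xi^{j,+}).$$
Applying (5) to the test that accepts when $v$ is visited gives
$$\mu_v(\xi^{j,+})\le8K\hat\rho(b_v\cap X_j)+C/T.$$
By (8), it follows that $K^{-1}\sum_jN_j\le CK^2\log T$.

Pass from $\xi^{j,+}$ to $\xi^{j,-}$ in two steps. First change the coordinates of the nodes with $j(b_v)\ne j$, and use (4). Then change those of the other $T_j$ nodes, and use (3). Each coordinate moves by at most $2\gamma\Lambda$, so
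$$D_j\le2\gamma\Lambda\big(N_j^{1/2}+T_j^{1/3}\big).$$
Since $\sum_jT_j\le T$, concavity gives
$$\frac1K\sum_jD_j\le2\gamma\Lambda\Big(CK\sqrt{\log T}+(T/K)^{1/3}\Big)\le C\varepsilon'.$$
For small $\varepsilon'$ this is at most $1/2$. The theorem now follows from (6), because $Z^2\le C\log T$. □

## Appendix A. Proofs of Propositions 1, 2, 3 and 4

*Proof of Proposition 1.* If $t=\int f\,d\nu$, then $2\operatorname{cov}_\nu(f,\chi_c)=\int(f(x)-t)\phi_x(c)\,d\nu(x)$. So the inequality in Hypothesis W reads
$$\int(f-t)^2d\nu\le\Big\|\int(f(x)-t)\,\phi_x\,d\nu(x)\Big\|_\pi.\tag{9}$$
Integrating (1) and using the Cauchy–Schwarz inequality gives (9).

Conversely, assume Hypothesis W and fix $t$. If $f-t$ does not take both signs, a constant $g_t$ will do. Otherwise let $P\subset\{f>t\}$ and $Q\subset\{f<t\}$ be finite and nonempty, and let $\lambda,\lambda'$ be probability measures on them. The probability measure $\nu$ proportional to $(\lambda+\lambda')/|f-t|$ gives $f$ the mean $t$. For this measure, (9) becomes
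$$\int f\,d(\lambda-\lambda')\le\Big\|\int\phi_x\,d(\lambda-\lambda')(x)\Big\|_\pi.$$
By the minimax theorem, some $a$ in the unit ball satisfies
$$\langle a,\phi_x-\phi_y\rangle\ge f(x)-f(y)\qquad(x\in P,\ y\in Q).$$
The unit ball is weakly compact, so a single $a=a_t$ satisfies this whenever $f(x)>t>f(y)$. We can therefore choose $b_t$ with
$$\sup_{f(x)>t}\big(f(x)-t-\langle a_t,\phi_x\rangle\big)\le b_t\le\inf_{f(y)<t}\big(f(y)-t-\langle a_t,\phi_y\rangle\big).$$
This gives (1). □

*Proof of Proposition 2.* The relative entropy between the laws of $\xi+\zeta$ and $\xi'+\zeta$ is $\|\xi-\xi'\|_2^2/2$. Pinsker's inequality gives the first claim.

Now let $G$ be single-use. The answers $\chi_v\in\{0,1\}$ at its nodes are independent, with means $p_v=\Phi(\xi_v)$, where $\Phi$ is the normal distribution function. By the chain rule and data processing, the relative entropy between the two laws of the path is at most $\sum_v\mu_v(\xi)(\xi_v-\xi_v')^2/2$. Pinsker's inequality gives (4).

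To prove (3), let $h(v)$ be the probability of acceptance starting from the vertex $v$. For a node $v$, let $\Delta_v$ be the value of $h$ at its "yes" successor minus the value at its "no" successor. Then
$$\partial F_G/\partial\xi_v=\mu_v\Delta_v\Phi'(\xi_v).$$

Order the nodes $v_1,\dots,v_n$ so that all edges go forward. Let $W_k$ be the conditional probability of acceptance given $\chi_{v_1},\dots,\chi_{v_k}$. This is a martingale. Whether the path visits $v=v_k$ is determined by the earlier answers. If it does, then
$$W_{k-1}=h(v),\qquad W_k-W_{k-1}=\Delta_v(\chi_v-p_v).$$
If it does not, then $W_k=W_{k-1}$. Computing the variance of $W_n$, we get
$$\sum_vp_v(1-p_v)\,\mu_v\Delta_v^2\le\tfrac14.\tag{10}$$

Let $W'$ be an independent copy of $W$. Then $|W_k-W_k'|$ is a submartingale. With probability $\mu_v^2$ both paths visit $v=v_k$. In that case $|W_{k-1}-W'_{k-1}|=0$, while $|W_k-W'_k|$ has conditional mean $2p_v(1-p_v)|\Delta_v|$. Since $\mathbb E|W_n-W_n'|=2F_G(1-F_G)\le1/2$, we get
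$$\sum_vp_v(1-p_v)\,\mu_v^2|\Delta_v|\le\tfrac14.\tag{11}$$
By the Cauchy–Schwarz inequality, (10) and (11) imply
$$\sum_vp_v(1-p_v)\,|\mu_v\Delta_v|^{3/2}\le\tfrac14.$$

For $s\ge0$ we have $1-\Phi(s)\ge\Phi'(s)/(1+s)$, $\Phi(s)\ge1/2$ and $(1+s)\Phi'(s)^{1/2}\le2$. By symmetry, $(\Phi')^{3/2}\le4\Phi(1-\Phi)$ on the whole line. Thus $\|\nabla F_G\|_{3/2}\le1$ everywhere, and Hölder's inequality gives (3). □

The next two proofs need a count. Call a *scheme* a graph of size at most $T$ whose leaves are named $0,\dots,K$, with at most one leaf of each name. Up to renaming the nodes, the number of schemes is at most
$$(T+1)(2T+1)\big(S(2T+1)^2\big)^T\le S^{4T}\tag{12}$$
for large $T$. A test of size at most $T$ is a scheme once its equal leaves are identified.

*Proof of Proposition 3.* The probability that some $|\omega_i\cdot w_j|$ exceeds $\Lambda$ is at most $2SKe^{-\Lambda^2/2}\le2S^{-6}$.

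Fix $G,j,\sigma$, and condition on $\xi^{j,\sigma}$. The vectors $(\omega_i\cdot z_l)_{i\le S}$, for $l\le L$, remain independent and standard Gaussian. So $L\bar F_G^{j,\sigma}$ is binomial with parameters $L$ and $F=F_G(\xi^{j,\sigma})$. Put $u=F/20+205/T$. Bernstein's inequality bounds the probability that $|\bar F_G^{j,\sigma}-F|>u$ by
$$2\exp\Big(-\frac{Lu^2}{2F+2u/3}\Big)\le2e^{-Lu/41}\le2S^{-5T}.$$
A union bound over $G,j,\sigma$, using (12), completes the proof. □

*Proof of Proposition 4.* We use Maurey's inequality [12]: if $s$ is a standard Gaussian vector and $A$ is a closed set of positive measure, then, for the Euclidean distance,
$$\mathbb E\exp\big(\tfrac14\operatorname{dist}(s,A)^2\big)\le1/\Pr(s\in A).\tag{13}$$

Replace each leaf value of $G$ by the number of $y_j$ strictly below it. The resulting scheme determines all the tests $G_1,\dots,G_K$. So it suffices to consider schemes of the given kind.

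Fix one, and condition on all the numbers $\omega_i\cdot u_j$. Since the $w_j$ are orthonormal and orthogonal to all the $u_k$, the vectors $s^j=(\omega_i\cdot w_j)_{i\le S}$ are independent and standard Gaussian. With $\xi^j=(\omega_i\cdot u_j)_{i\le S}$, the advantage $D_j$ is the value at $s^j$ of the function
$$D_j(s)=F_{G_j}(\xi^j+\gamma s)-F_{G_j}(\xi^j-\gamma s).$$
This function is odd. By Proposition 2, it is $2\gamma$-Lipschitz for the $\ell^r$ norm.

Let $A_j=\{s\in[-\Lambda,\Lambda]^S:D_j(s)\le0\}$. The cube has Gaussian measure at least $1/2$, so by oddness $A_j$ has measure at least $1/4$. By (13), independence and Markov's inequality,
$$\Pr\Big(\sum_j\operatorname{dist}(s^j,A_j)^2>24\,T\log S\Big)\le4^KS^{-6T}\le S^{-5T}.$$
By (12), with probability at least $1-S^{-T}$ this sum is at most $24T\log S$ for every scheme.

Suppose that $s^j$ lies in the cube, and let $s'$ be a nearest point of $A_j$. Then
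$$\max(D_j,0)^r\le(2\gamma)^r\|s^j-s'\|_r^r\le(2\gamma)^r(2\Lambda)^{r-2}\operatorname{dist}(s^j,A_j)^2.$$
Summing over $j$ gives the bound $C\gamma^rT(\log S)^{r/2}$. □

## Appendix B. Graphs that count

*Proof of Proposition 5.* Write $g(x)=\langle a,\phi_x\rangle$ with $\|a\|_\pi\le1$.

*Step 1. Signed cuts.* Put $s=2^J$, $\bar a=a\,\mathbf 1_{\{|a|\le s\}}$ and $\bar g(x)=\langle\bar a,\phi_x\rangle$. Then $|g-\bar g|\le1/s$.

Draw $s$ cuts, and mark each cut $c$ independently with probability $|\bar a(c)|/s$. If some cut is marked, let $c$ be the first one and put $\sigma=\operatorname{sign}\bar a(c)$. Otherwise let $c$ be the first draw and put $\sigma=0$. Call $(c,\sigma)$ a *signed cut*, and $\sigma\phi_x(c)$ its *vote* at $x$.

A draw is marked with probability $p=\int|\bar a|\,d\pi/s\le1/s$. The mean vote is therefore
$$\theta=\kappa\bar g(x)\in[-1,1],\qquad\kappa=\frac1s\sum_{i=0}^{s-1}(1-p)^i\in[\tfrac12,1].$$
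Since $\kappa$ does not depend on $x$, it suffices to estimate $\theta$ with a fourth moment of the error at most $C16^{-J}$, and then divide by $\kappa$.

*Step 2. Digits.* Put $P_k=4\cdot2^{k-J}$ for $0\le k\le J$. For $k\ge1$, let $Q_k\ge700k2^{J-k}$ be a multiple of $4$, so that $n_k=Q_k/P_k$ is an integer.

Stage $k$ takes $n_k$ independent votes, with sum $\Sigma_k$. It produces a *reading* in the circle $\mathbb R/P_k\mathbb Z$, within $P_k/100$ of $\Sigma_k/n_k$. Call the stage *good* if the reading is within $P_k/16$ of $\theta$ in this circle. By Hoeffding's inequality, applied with the deviation $P_k/20$, the stage fails to be good with probability at most
$$2e^{-n_kP_k^2/800}\le2\cdot32^{-k}.$$

Between stages the graph remembers only a point $U_k\in P_0\mathbb Z/P_k\mathbb Z$, which has $2^k$ possible values. Put $U_0=0$. The point $U_{k-1}$ has two antipodal lifts to $\mathbb R/P_k\mathbb Z$, and $U_k$ is the one nearer to the reading, with ties broken arbitrarily.

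Let $d_k$ be the distance from $U_k$ to $\theta$ in $\mathbb R/P_k\mathbb Z$. Always $d_k\le P_k/2$. If stage $k$ is good, then $d_k\le\frac5{16}P_k$. If in addition $d_{k-1}\le\frac5{16}P_{k-1}$, then the lift nearest to $\theta$ is within $\frac7{32}P_k<\frac14P_k$ of the reading. That lift is then chosen, and $d_k=d_{k-1}$.

It follows that $d_J\le P_k$, where $k$ is the last stage that is not good, or $k=0$ if all are good. Hence
$$\mathbb Ed_J^4\le P_0^4\Big(1+2\sum_{k\ge1}16^k32^{-k}\Big)=3P_0^4.$$
Let $\hat\theta$ be a point of $[-1,1]$ nearest to $U_J$ in $\mathbb R/4\mathbb Z$. On $[-1,1]$ the circular distance equals the usual one, so $|\hat\theta-\theta|\le2d_J$. This is the required estimate.

*Step 3. Single-use graphs.* Take $Q_k=700k2^{J-k}$. The residue of $\Sigma_k$ modulo $Q_k$ determines $\Sigma_k/n_k$ modulo $P_k$ exactly. A node of stage $k$ records $U_{k-1}$, the number of votes taken so far in the stage, and their sum modulo $Q_k$.

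Each node receives its own independent signed cut. For fixed $x$, the votes met along the path are then independent with mean $\theta$. The size is at most
$$\sum_k2^kn_kQ_k\le C2^J\sum_kk^24^{J-k}\le C8^J.$$

*Step 4. Arbitrary graphs.* Let $q_1=4$, and let $q_2,q_3,\dots$ be the odd primes. Take for $Q_k$ the shortest product $q_1\cdots q_\ell$ that is at least $700k2^{J-k}$. By Chebyshev's estimate for the product of the primes, $\ell$ and all these factors are at most $CJ$. In particular $Q_k\le CJk2^{J-k}$.

The factors are coprime, so there are integers $b_i$ with
$$\frac{\Sigma_k}{Q_k}\equiv\sum_{i\le\ell}\frac{b_i\Sigma_k}{q_i}\pmod1.$$
Stage $k$ reads the same $n_k$ signed cuts $\ell$ times. Pass $i$ counts modulo $q_i$. It then rounds $b_i\Sigma_k/q_i$ to the nearest multiple of $1/(50\ell)$, and adds the result to an accumulator modulo $1$. The accumulator has $50\ell$ values, and the total rounding error is at most $1/100$. Multiplying its final value by $P_k$ gives a reading as required in Step 2.

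The size is at most
$$CJ^3\sum_k2^kn_k\le CJ^4\sum_kk2^k4^{J-k}\le CJ^44^J.$$
In both constructions there is at most one signed cut, and hence at most $2^J$ draws, per node. □

## Appendix C. Splitting a cell that meets several levels

*Proof of Proposition 6.* We may assume $\eta(b)>0$. Let $\bar y$ be the empirical mean of $f$ on $b$, and let $j=j(b)$. The numbers $y_i$ have spacing $\Gamma=R/(8KZ)\ge1/(12K)$, and $|f-y_i|\le\Gamma/4$ on $X_i$. For $i\ne j$, put
$$\eta_i=\hat\rho(b\cap X_i),\qquad M_i=\int_{b\cap X_i}(f-\bar y)\,d\hat\rho.$$

By the choice of $j$, we have $|y_i-\bar y|\ge|i-j|\Gamma/2$. So $f-\bar y$ has constant sign on $X_i$, and $|M_i|\ge\eta_i|i-j|\Gamma/4$. Since $\sum_{i\ne j}|i-j|^{-2}\le4$, the Cauchy–Schwarz inequality gives
$$\eta(b)^2\le64\,\Gamma^{-2}\sum_{i\ne j}M_i^2.\tag{14}$$

Let $c=c(\omega)$ be the random cut, and consider the event
$$E=\big\{|\omega\cdot e_0|\le1,\quad\omega\cdot e_j\le-2,\quad|\omega\cdot(\sigma\gamma w+z_l)|\le R\ \text{ for all }\sigma,l\big\}.$$
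The three conditions are independent. The last fails with probability at most $4Le^{-R^2/4}=4LS^{-4}\le1/2$. Thus $\Pr(E)\ge1/C$.

On $E$, the number $Z\,\omega\cdot x(i,\sigma,l)$ differs from $R\beta_i\,\omega\cdot e_i$ by at most $3R/2$. Since $\beta_i\ge4/5$, the cut contains all of $X_i$ when $\omega\cdot e_i\ge2$, and misses $X_i$ when $\omega\cdot e_i\le-2$. In particular it misses $X_j$, so $\hat\rho(b\cap c)\le\eta(b)$. On $E$, the split therefore lowers the empirical error by at least $Y^2/\eta(b)$, where
$$Y=\int_{b\cap c}(f-\bar y)\,d\hat\rho=\sum_{i\ne j}Y_i,\qquad Y_i=\int_{b\cap c\cap X_i}(f-\bar y)\,d\hat\rho.$$

Condition on all the coordinates of $\omega$ except the $\omega\cdot e_i$ with $i\notin\{0,j\}$, and suppose that $E$ holds. The $Y_i$ are then independent. Each takes both values $0$ and $M_i$ with probability at least $\Phi(-2)$. So the conditional mean of $Y^2$ is at least
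$$\sum_{i\ne j}\operatorname{var}Y_i\ge\tfrac12\Phi(-2)\sum_{i\ne j}M_i^2.$$
By (14), the expected decrease is at least $\Gamma^2\eta(b)/C$, which proves the proposition. □
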